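\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Question}{Question}[section]
\numberwithin{equation}{section}

\def \ep{\hbox{ }\hfill$\Box$}

\begin{document}
\title{An Elementary Proof of Unique Solvability\\ for Tensor Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Wang, Huang and Qi proved that a tensor variational inequality (TVI) has exactly one solution if its set is closed, convex and contains the origin, and its tensor is strictly positive definite on that set. In this paper, we give a short proof which needs only calculus. We minimize one explicit sum of squares, and show that the minimum is zero by comparing the minimizer with a weighted mean. No fixed point theorem, separation theorem or existence result for variational inequalities is used. The proof does not require the set to contain the origin, and it applies to every strictly monotone polynomial mapping. This answers a question of Wang, Huang and Qi.
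\vspace{3mm}

\noindent {\bf Key words:}\hspace{2mm} Tensor variational inequality, polynomial mapping, strict monotonicity, global uniqueness and solvability, merit function. \vspace{3mm}

\noindent {\bf AMS subject classifications:}\hspace{2mm} 90C33, 47H05, 49J40.
\end{abstract}

\section{Introduction}

A strictly monotone variational inequality (VI) cannot have two solutions, but on an unbounded set it may have none. Existence is usually obtained by combining a growth condition with the Hartman--Stampacchia theorem for compact sets, which rests on Brouwer's fixed point theorem \cite{HS-66,FP-03}.

Wang, Huang and Qi \cite{WHQ-17} studied the tensor variational inequality (TVI), whose mapping is $\mathcal{A}x^{m-1}+q$. Their main result \cite[Theorem 4.3]{WHQ-17} gives a unique solution for every $q$, provided that the set $X$ is closed and convex, $0\in X$, and $\mathcal{A}$ is strictly positive definite on $X$. Their proof uses the Hartman--Stampacchia theorem and an alternative theorem for exceptional families of elements. They asked whether the condition $0\in X$ is needed \cite[Section 5]{WHQ-17}. Later, Hieu \cite[Proposition 4.3]{H-20} treated strictly monotone polynomial mappings. That result also relies on the Hartman--Stampacchia theorem, and it assumes both $0\in X$ and an $R_0$-condition on the leading term.

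In this paper, we obtain the solution directly, as the minimizer of a sum of squares. The minimum is attained because a strictly increasing polynomial on a half-line is unbounded above. The minimum is zero by the single chain of inequalities (\ref{key}), which takes the place of the fixed point theorem. Neither step uses homogeneity, the origin or an $R_0$-condition, so the same proof answers the above question and extends Hieu's result on unique solvability.

Several ingredients are classical. Testing the mapping at the variable point $y$, and recovering the VI by a limit along a segment, is Minty's device \cite{M-62a,M-67}. Averaging the monotonicity inequality is a standard step in the work of Minty and of Granas and Lassonde \cite{M-62b,GL-95,L-15}. Sums of squared positive parts were used by Brown and von Neumann \cite{BN-50} to solve symmetric matrix games; see \cite{HOR-09} for continuous strategy sets. Passing to a limiting direction of an unbounded sequence is also standard, and appears in \cite{WHQ-17,H-20}. Our contribution is to combine these ideas into one minimization over the whole of $X$, and to observe that the restriction of the mapping to a single ray supplies all the growth that is needed.

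Section 2 fixes the terminology. Section 3 constructs the function and determines its minimum. Section 4 deduces the theorem and compares the proof with earlier ones, and Section 5 concludes.

\section{Preliminaries}

This section contains only definitions and notation.

Let $X\subseteq\mathbb{R}^n$ be nonempty and $F:\mathbb{R}^n\rightarrow\mathbb{R}^n$. A solution of the VI$(X,F)$ is a point $x^*\in X$ satisfying
\begin{equation}\label{vi}
\langle F(x^*),y-x^*\rangle\geq 0\quad\mbox{for all } y\in X.
\end{equation}
We write $\mathbb{T}_{m,n}$ for the space of real tensors $\mathcal{A}=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. Each of them defines a polynomial mapping by
$$
(\mathcal{A}x^{m-1})_i:=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\quad i=1,\ldots,n.
$$
The TVI$(X,\mathcal{A},q)$ is the VI$(X,F)$ with $F(x)=\mathcal{A}x^{m-1}+q$. Global uniqueness and solvability (the GUS-property) means that there is exactly one solution for each $q\in\mathbb{R}^n$.

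\begin{Definition}\label{def1}
\begin{itemize}
\item[(i)] $F$ is {\bf strictly monotone on $X$} if $\langle F(x)-F(y),x-y\rangle>0$ for all distinct $x,y\in X$.
\item[(ii)] $\mathcal{A}\in\mathbb{T}_{m,n}$ is {\bf strictly positive definite on $X$} \cite{WHQ-17} if $x\mapsto\mathcal{A}x^{m-1}$ is strictly monotone on $X$.
\end{itemize}
\end{Definition}

For $s\in\mathbb{R}$, we put $s_+:=\max\{s,0\}$. The function $s_+^2:=(s_+)^2=s_+s$ has the continuous derivative $2s_+$.

\section{A Merit Function and Its Minimum}

Throughout this section, $X\subseteq\mathbb{R}^n$ is nonempty, closed and convex, and $F:\mathbb{R}^n\rightarrow\mathbb{R}^n$ is a polynomial mapping which is strictly monotone on $X$.

Choose a dense sequence $y^1,y^2,\ldots$ in $X$, with repetitions allowed, and define
\begin{equation}\label{phi}
\Phi(x):=\sum_{k=1}^\infty c_k\,\langle F(y^k),x-y^k\rangle_+^2,\qquad c_k:=2^{-k}e^{-\|y^k\|}.
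\end{equation}
In this series and in all those below, the $k$th term is bounded in norm by $c_k$ times a fixed polynomial in $\|y^k\|$, and hence by a constant times $2^{-k}$, uniformly for $x$ in a bounded set. So they all converge absolutely and locally uniformly. In particular, $\Phi$ is continuously differentiable, with
\begin{equation}\label{grad}
\nabla\Phi(x)=2\sum_{k}c_k\,\langle F(y^k),x-y^k\rangle_+\,F(y^k).
\end{equation}

\begin{Proposition}\label{attain}
The function $\Phi$ attains its minimum on $X$.
\end{Proposition}
{\bf Proof.} Fix $a\in X$. It suffices to show that the closed set $\{x\in X:\Phi(x)\leq\Phi(a)\}$ is bounded. Otherwise it contains points $x^j$ with $\|x^j\|\rightarrow\infty$ and $x^j/\|x^j\|\rightarrow d\neq0$. For all $j$ and $k$, (\ref{phi}) gives $\langle F(y^k),x^j-y^k\rangle\leq\sqrt{\Phi(a)/c_k}$. Dividing by $\|x^j\|$ and letting $j\rightarrow\infty$, we get $\langle F(y^k),d\rangle\leq0$. By density,
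$$
\langle F(y),d\rangle\leq 0\quad\mbox{for all } y\in X.
$$
Since $X$ is closed and convex, it contains $a+td=\lim_j\big(a+\frac{t}{\|x^j\|}(x^j-a)\big)$ for every $t\geq0$. Thus the polynomial $p(t):=\langle F(a+td),d\rangle$ is nonpositive on $[0,\infty)$. But strict monotonicity makes $p$ strictly increasing there, so $p(t)\rightarrow+\infty$, a contradiction. \ep

\begin{Proposition}\label{zero}
If $x^*$ minimizes $\Phi$ on $X$, then $\Phi(x^*)=0$.
\end{Proposition}
{\bf Proof.} Suppose that $\Phi(x^*)>0$. Then the weights $w_k:=c_k\langle F(y^k),x^*-y^k\rangle_+$ are not all zero. The weighted mean $z:=\sum_kw_ky^k\big/\sum_kw_k$ is a limit of convex combinations of the $y^k$, so $z\in X$. By (\ref{grad}) and the minimality of $x^*$,
$$
\sum_kw_k\langle F(y^k),z-x^*\rangle=\tfrac12\langle\nabla\Phi(x^*),z-x^*\rangle\geq0.
$$
Using this inequality, then monotonicity, and then the definition of $z$, we obtain
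\begin{equation}\label{key}
\begin{split}
\Phi(x^*)=\sum_kw_k\langle F(y^k),x^*-y^k\rangle
&\leq\sum_kw_k\langle F(y^k),z-y^k\rangle\\
&\leq\sum_kw_k\langle F(z),z-y^k\rangle=0,
\end{split}
\end{equation}
a contradiction. \ep

\section{The GUS-property}

We now read off the theorem from Propositions \ref{attain} and \ref{zero}, and then discuss how the argument differs from the known ones.

\subsection{Existence and Uniqueness of the Solution}

\begin{Theorem}\label{main}
Suppose that $X\subseteq\mathbb{R}^n$ is nonempty, closed and convex, and that the polynomial mapping $F:\mathbb{R}^n\rightarrow\mathbb{R}^n$ is strictly monotone on $X$. Then the VI$(X,F)$ has exactly one solution.
\end{Theorem}
{\bf Proof.} By Propositions \ref{attain} and \ref{zero}, every term of (\ref{phi}) vanishes at some point $x^*\in X$. By density, $\langle F(y),y-x^*\rangle\geq0$ for all $y\in X$. Replace $y$ by $x^*+t(y-x^*)$ with $0<t\leq1$, divide by $t$, and let $t\rightarrow0$. This gives (\ref{vi}).

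If $x'$ is also a solution, adding $\langle F(x^*),x'-x^*\rangle\geq0$ and $\langle F(x'),x^*-x'\rangle\geq0$ gives $\langle F(x')-F(x^*),x'-x^*\rangle\leq0$. Hence $x'=x^*$. \ep

\begin{Corollary}\label{tensor}
Suppose that $X\subseteq\mathbb{R}^n$ is nonempty, closed and convex, and that $\mathcal{A}\in\mathbb{T}_{m,n}$ is strictly positive definite on $X$. Then the TVI$(X,\mathcal{A},q)$ has exactly one solution for each $q\in\mathbb{R}^n$.
\end{Corollary}
{\bf Proof.} Apply Theorem \ref{main} to $F(x)=\mathcal{A}x^{m-1}+q$. \ep

\vspace{2mm}
The case $0\in X$ of Corollary \ref{tensor} is \cite[Theorem 4.3]{WHQ-17}. The following problem is covered neither by that theorem nor by \cite[Proposition 4.3]{H-20}.

\begin{Example}
Let $X=\mathbb{R}^2\times\{1\}$, and let $\mathcal{A}\in\mathbb{T}_{4,3}$ have $a_{1111}=a_{2233}=1$ as its only nonzero entries.
\end{Example}

Here $\mathcal{A}x^3=(x_1^3,x_2x_3^2,0)^\top$. For distinct $x,y\in X$,
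$$
\langle\mathcal{A}x^3-\mathcal{A}y^3,x-y\rangle=(x_1^3-y_1^3)(x_1-y_1)+(x_2-y_2)^2>0,
$$
so Corollary \ref{tensor} applies. The solution is $(-\sqrt[3]{q_1},-q_2,1)^\top$. On the other hand, $0\notin X$. The $R_0$-condition of \cite{H-20} asks that $0$ be the only solution of the VI given by the leading term $\mathcal{A}x^3$ on the recession cone $\mathbb{R}^2\times\{0\}$. It fails, because $\mathcal{A}x^3$ vanishes at $(0,1,0)^\top$. \ep

\vspace{2mm}
Neither assumption on $F$ can be dropped from Theorem \ref{main}.

\begin{Example}
On $X=\mathbb{R}$, the function $F(x)=e^x$ is strictly monotone, and $F(x)=1$ is a nondecreasing polynomial. Neither has a zero, so neither VI has a solution.
\end{Example}

\subsection{Relationship to Earlier Proofs}

The shortest other argument that we know for \cite[Theorem 4.3]{WHQ-17} is the textbook coercivity argument; see \cite[Section 2.2]{FP-03}. Let $m\geq2$ and $0\in X$, so that $\langle\mathcal{A}x^{m-1},x\rangle>0$ on $X\setminus\{0\}$. Compactness and homogeneity give a constant $c>0$ with
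$$
\langle\mathcal{A}x^{m-1}+q,x\rangle\geq c\|x\|^m-\|q\|\,\|x\|\quad\mbox{for } x\in X,\ \|x\|\geq1.
$$
One then solves the VI on the intersection of $X$ with a large closed ball centered at $0$. Testing with $y=0$ places the solution in the open ball, and by convexity it solves the VI on $X$. This reduction is brief, but the existence of a solution comes entirely from the Hartman--Stampacchia theorem: a VI with a continuous mapping on a nonempty compact convex set is solvable. That theorem is equivalent to Brouwer's. Since it needs no monotonicity, this route also gives the existence result \cite[Theorem 4.2]{WHQ-17} for tensors that are merely positive definite on $X$. Our argument bypasses that intermediate result and does not reprove it.

For monotone mappings on compact sets, it is already known that Brouwer's theorem can be avoided \cite{M-67,GL-95,C-16}. (We have seen only the abstract of \cite{C-16}, which states the result for compact sets.) The proof of Granas and Lassonde, as presented in \cite{L-15}, has three stages. It proves an intersection theorem for convex sets, by an induction with a minimization in each step. It then verifies the hypothesis of that theorem by averaging, and finally passes from finite to infinite families by compactness. Another classical method perturbs $F$ to $F+\varepsilon I$, applies the contraction principle to a projected iteration, and lets $\varepsilon\rightarrow0$. To reach the TVI, either method must still be followed by a growth estimate and the removal of the truncation.

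In the present proof, the work of those existence theorems is done by the computation (\ref{key}). There is no induction, projection, perturbed problem or truncated set. The only existence principle used is that a continuous function on a nonempty compact set has a minimum.

\section{Conclusions}

We have proved the theorem of Wang, Huang and Qi by minimizing the function (\ref{phi}). The proof shows that their condition $0\in X$ can be removed, which settles the first question in \cite[Section 5]{WHQ-17}. It also gives unique solvability for the polynomial variational inequalities of their third question, whenever the mapping is strictly monotone on a nonempty closed convex set.

The function $\Phi$ is convex, and its unique minimizer on $X$ is the solution, even when the tensor is not symmetric. However, it has infinitely many terms, which suggests the following problem.

\begin{Question}
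Let $X$ be compact and $\varepsilon>0$. How many points $y^k$ are needed, and how should they be chosen, so that every minimizer on $X$ of the corresponding finite sum lies within $\varepsilon$ of the solution?
\end{Question}

\end{document}
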